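# The Sparsity of Navigable Graphs in Hyperbolic Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph-based nearest neighbor search relies on *navigable graphs*, in which greedy routing reaches every data point from every other. In a Euclidean space of fixed dimension, every dataset has a navigable graph of bounded degree. In a general metric space, $n$ points may require average degree of order $\sqrt n$. Hyperbolic spaces are a standard choice for low-dimensional learned representations, so we ask whether low dimension guarantees sparse navigable graphs there too. We show that it does not. The worst-case average degree is bounded in the hyperbolic plane and unbounded in every higher dimension. In dimension four it is $\Theta(n^{1/3})$. For every $\epsilon>0$, it is $\Omega(n^{1/2-\epsilon})$ in a fixed dimension $O(\epsilon^{-2})$, even for datasets of diameter $O(\log n)$. We also improve the general $O(\sqrt n)$ upper bound by a polynomial factor in every fixed dimension.

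## 1 Introduction

Learned embeddings are commonly used through nearest neighbor queries. Popular indices for this task, such as HNSW [17] and DiskANN [22], store a directed graph on the data and answer a query by moving along edges to ever closer points. A basic requirement for such a graph is *navigability*. If $P$ is the dataset and $\rho$ is the distance, then

$$
\text{for all distinct } s,t\in P \text{ there is an edge } (s,u) \text{ with } \rho(u,t)<\rho(s,t). \tag{1}
$$

Equivalently, greedy search finds each stored point from each starting point. The number of edges determines the memory used by the graph, so one would like to know how few edges suffice for (1).

Two cases are well understood. In $d$-dimensional Euclidean space, degree $2^{O(d)}$ suffices for any number of points [2]. For arbitrary metrics on $n$ points, the worst-case average degree is of order $\sqrt n$, and Euclidean datasets come close to this value in dimension $O(\log n)$ [10, 11]. Hyperbolic spaces lie between these cases. They are used because they represent hierarchical data in very few dimensions [19]. However, their balls grow exponentially, and the packing argument behind the Euclidean bound fails. To our knowledge, in any fixed hyperbolic dimension $d\ge3$, the best upper bound was the general $O(\sqrt n)$, and no unbounded lower bound was known.

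This leaves the following question: *Does every dataset in a hyperbolic space of fixed dimension have a sparse navigable graph?* We answer it in the negative. Our results are the following.

1. We determine which space forms have navigable graphs of bounded average degree for all datasets. They are the Euclidean spaces, the spheres, and the hyperbolic plane. Hyperbolic $3$-space already requires average degree $\Omega(\log n/\log\log n)$.
2. We prove that the worst-case average degree in hyperbolic $4$-space is $\Theta(n^{1/3})$, with no logarithmic gap.
3. For fixed large $d$, we prove a lower bound of $n^{1/2-O(1/\sqrt d)}$ and an upper bound of $n^{1/2-\Omega(1/d)}$. Thus constant-dimensional hyperbolic data come arbitrarily close to the exponent for general metrics, but never attain it.
4. The polynomial lower bounds hold for datasets of diameter $O(\log n)$, and this order of diameter is necessary.

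The exact growth rate remains open for $d=3$ and for $d\ge5$. All proofs are given in the Supplement.

### 1.1 Related Works

Arya and Mount [2] construct navigable graphs of degree $2^{O(d)}$ in Euclidean space. Indyk and Xu [13] analyze related graphs under bounded doubling dimension, an assumption that hyperbolic spaces violate. Diwan et al. [11] prove that average degree $O(\sqrt{n\log n})$ suffices for any distance function, and that $n^{1/2-\epsilon}$ is necessary for some Euclidean datasets of dimension $O(\log n)$. Conway et al. [10] remove the logarithm from the upper bound. Algorithms that approximate the sparsest navigable graph of a given dataset appear in [9, 10, 14], and Avi and Musco [3] study a relaxation of (1).

In hyperbolic space, Prokhorenkova et al. [21] analyze graph-based search for data drawn uniformly from a ball. Kisfaludi-Bak and van Wordragen [15] and Park and Vigneron [20] give worst-case data structures for approximate search. These use auxiliary points or subdivisions of the space, rather than a navigable graph on the data. Kleinberg [16] shows that every connected graph can be placed in the hyperbolic plane so that greedy routing succeeds. There the graph is given and the points are chosen, while here the points are given.

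Our proofs use several earlier ideas. Tabaghi et al. [23] show that hyperbolic spaces have infinite *ordinal capacity*: arbitrarily many points can be farther from each other than from a common center. We need a version in which the center is replaced by a whole dataset, and each outer point ranks that dataset in a prescribed way. The rankings we prescribe are adapted from lower bounds in range searching. These are recursive grids with $n\log n/\log\log n$ incidences [4, 7], random thin slabs [8], and the conversion of slabs into halfspaces by squaring [1]. Chan and Har-Peled [6] study the related incidence problems for halfspaces. Our upper bound combines Matoušek's partition trees for shallow halfspaces [18] with the use of cliques in [10].

## 2 The Navigation Degree

*Preliminaries.* We write $\mathbb E^d$, $\mathbb S^d$ and $\mathbb H^d$ for the Euclidean, spherical and hyperbolic space forms of dimension $d\ge2$. Condition (1) is invariant under scaling of the metric, so we take the curvature to be $0$, $1$ or $-1$. A finite point set is *generic* if its pairwise distances are distinct. We work with generic sets, so that no tie-breaking convention is needed and no lower bound depends on ties. An edge $(s,u)$ *serves* $t$ if $\rho(u,t)<\rho(s,t)$. In particular, the edge $(s,t)$ always serves $t$.

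> **Definition 1.** For a finite set $P$, let $\nu(P)$ be the minimum of $|E|/|P|$ over all directed graphs $(P,E)$ that satisfy (1). The $n$-point *navigation degree* of a space form $S$ is
> $$\nu_n(S)=\max\{\nu(P):\ P\subset S \text{ generic},\ |P|=n\}.$$

Since $\mathbb H^d$ embeds isometrically in $\mathbb H^{d+1}$, the quantity $\nu_n(\mathbb H^d)$ is nondecreasing in $d$. We first record what the classical constructions give.

> **Proposition 1.** Let $P$ be a generic finite set.
>
> (a) If $P\subset\mathbb E^d$ or $P\subset\mathbb S^d$, then $\nu(P)\le 3^d$.
>
> (b) If $P\subset\mathbb H^d$ has diameter $\Delta$, then $\nu(P)\le(1+2\cosh(\Delta/2))^d$.
>
> (c) If $P\subset\mathbb H^2$, then $\nu(P)<6$.

Parts (a) and (b) use the graph of Arya and Mount [2]. Part (c) is the hyperbolic form of greedy routing on Delaunay triangulations [5].

### 2.1 Hubs in the Hyperbolic Plane

Place $n-1$ equally spaced points on a large circle in $\mathbb H^2$, and one point at its center. If the radius is large enough, the center is the nearest neighbor of every other point [23]. This remains true after a small generic perturbation. Each outer point can then be served from the center only by a direct edge, so the center has degree $n-1$.

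The average degree is nevertheless below $2$, because the star with edges in both directions is navigable. To make the *average* degree large, we need many points that act as hubs at the same time, each for its own set of outer points. The hubs must also be unable to save many edges by routing through one another. Proposition 1(c) shows that this cannot happen in the plane.

## 3 Score Systems

We now describe a family of rankings that can be realized in dimension three and higher.

> **Definition 2.** Let $d\ge3$. A *score system of dimension $d$* consists of disjoint finite sets $U$ of *sources* and $T$ of *targets*, and a margin $\gamma>0$. Each source $s$ has parameters $(\alpha,x)\in\mathbb R\times\mathbb R^{d-1}$, and each target $t$ has a parameter $y\in\mathbb R^{d-1}$. Parameters may repeat. The score of $s$ for $t$ is
> $$F(s,t)=\alpha+\langle x,y\rangle+x_1^2y_2^2. \tag{2}$$
> A source $u\ne s$ is a *rival of $s$ for $t$* if $F(u,t)<F(s,t)+\gamma$.

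Lower scores will correspond to smaller distances. The rivals of $s$ are then the only sources that might be closer to $t$ than $s$ is.

> **Theorem 1.** The sources and targets of any score system of dimension $d$ can be placed at distinct points of $\mathbb H^d$, forming a generic set, with the following property. For every source $s$ and target $t$,
> $$\text{an edge }(s,v)\text{ serves }t\quad\Longrightarrow\quad v=t\ \text{ or }\ v\text{ is a rival of }s\text{ for }t. \tag{3}$$
> If $\Lambda\ge2$ is an upper bound on $|T|$, on $1/\gamma$, and on all $|\alpha|$, $\|x\|$ and $\|y\|$, then the set can be chosen with diameter $O(\log\Lambda)$.

Two features of this theorem matter. First, no target helps in reaching another target, however many targets there are. This is where the infinite ordinal capacity is used.

Second, the score (2) has $d+1$ terms. A small cluster viewed from far away is ranked by inner products in $\mathbb R^d$, which have only $d$ terms. We retain the additional term $x_1^2y_2^2$ by stretching the sources and the targets along different axes. This term lets our lower bounds reach dimensions three and four, where they give the sharp threshold and the sharp exponent, respectively.

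### 3.1 Points and Lines in Dimension Four

As an example, take Elekes's configuration of points and lines [12], where $[k]=\{1,\dots,k\}$. The sources are the points $z\in[k]\times[2k^2]$. The targets are the lines $z_2=az_1+b$ with $(a,b)\in[k]\times[k^2]$. Set $\gamma=1$ and

$$
\alpha=z_2^2,\qquad x=(z_1,\,-2z_1z_2,\,z_2),\qquad y=(2ab,\,a,\,-2b).
$$

Then $F=(z_2-az_1-b)^2-b^2$. If a source lies on a line, its rivals for that line are the other sources on it. Two points determine a line, so by (3) an edge out of $s$ serves at most one line through $s$. Each of the $k^4$ incidences therefore needs its own edge. We obtain $3k^3$ points in $\mathbb H^4$ that require average degree at least $k/3$.

## 4 The Navigation Degree of Hyperbolic Spaces

In dimension three, the score has too few terms for the example above. It does admit a rescaling that lets us combine many copies of one score system and then add targets that cut across the copies. Iterating this operation gives the following bound.

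> **Theorem 2.** Let $n\ge8$, and let $r$ be the largest integer with $2r^r\le n$. Then
> $$\nu_n(\mathbb H^3)\ \ge\ \frac r4\ =\ \Big(\frac14+o(1)\Big)\frac{\log n}{\log\log n}.$$

Together with Proposition 1 and monotonicity in $d$, this classifies the space forms.

> **Corollary 1.** A space form $S$ satisfies $\sup_n\nu_n(S)<\infty$ if and only if it is Euclidean, spherical, or the hyperbolic plane.

From dimension four on, the growth is polynomial. Both of our bounds are expressed through the exponent

$$
\beta(m)=\frac{m-1}{2m-1}=\frac12-\frac1{4m-2}.
$$

> **Theorem 3.** Let $m\ge2$ be an integer and let $d\ge \frac{m(m+3)}2-1$. There is $c_m>0$ such that, for all sufficiently large $n$,
> $$\nu_n(\mathbb H^d)\ge c_m\,n^{\beta(m)}.$$
> The bound is attained by a generic set of diameter $O_m(\log n)$.

By Proposition 1(b), a polynomial lower bound in fixed dimension requires diameter $\Omega(\log n)$. The diameter in Theorem 3 is therefore of optimal order.

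> **Theorem 4.** For every $d\ge3$ there is $C_d$ such that, for all $n$,
> $$\nu_n(\mathbb H^d)\le C_d\,n^{\beta(\lceil d/2\rceil)}.$$

The two exponents agree when $d=4$ and $m=2$. For large $d$, Theorem 3 allows $m=\sqrt{2d}-O(1)$.

> **Corollary 2.** We have $\nu_n(\mathbb H^4)=\Theta(n^{1/3})$. Moreover, as $\epsilon\to0$, the least dimension $d$ for which $\nu_n(\mathbb H^d)=\Omega(n^{1/2-\epsilon})$ is $O(\epsilon^{-2})$ and $\Omega(\epsilon^{-1})$.

In contrast, Proposition 1(a) shows that any polynomial lower bound in Euclidean or spherical space requires dimension $\Omega(\log n)$. The table summarizes the bounds, up to factors that depend only on the dimension.

| Space | Lower bound on $\nu_n$ | Upper bound on $\nu_n$ |
|---|---|---|
| $\mathbb E^d,\ \mathbb S^d,\ \mathbb H^2$ | $1$ | $1$ |
| $\mathbb H^3$ | $\log n/\log\log n$ | $n^{1/3}$ |
| $\mathbb H^4$ | $n^{1/3}$ | $n^{1/3}$ |
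| $\mathbb H^8$ | $n^{2/5}$ | $n^{3/7}$ |
| $\mathbb H^d$, $d$ large | $n^{1/2-O(1/\sqrt d)}$ | $n^{1/2-1/(4\lceil d/2\rceil-2)}$ |

The lower bounds also hold in every space that contains a scaled isometric copy of $\mathbb H^d$, such as a product of space forms with a factor $\mathbb H^d$.

---

# SUPPLEMENTARY MATERIALS

## 5 PROOFS OF THEOREMS AND PROPOSITIONS

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\deg(s)$ for the out-degree of $s$. We use the hyperboloid model in light-cone coordinates. For $p=(p_+,p_-,\bar p)$ and $q=(q_+,q_-,\bar q)$ in $\mathbb R\times\mathbb R\times\mathbb R^{d-1}$, let

$$
B(p,q)=\tfrac12(p_+q_-+p_-q_+)-\langle\bar p,\bar q\rangle .
$$

Then

$$
\mathbb H^d=\{p\in\mathbb R^{d+1}: B(p,p)=1,\ p_+>0\},\qquad \cosh\rho(p,q)=B(p,q).
$$

In particular, ranking points by their distance to $t$ is the same as ranking them by the linear functional $B(\cdot,t)$ on $\mathbb R^{d+1}$.

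### 5.1 Proof of Proposition 1

For parts (a) and (b), fix $s\in P$ and scan the other points in order of increasing distance from $s$. Add the edge $(s,v)$ unless an edge already chosen at $s$ serves $v$. The resulting graph is navigable. If $(s,u)$ is chosen before $(s,v)$, then

$$
\rho(u,v)\ge\rho(s,v)\ge\rho(s,u). \tag{4}
$$

We will also use the standard volume bound: there are at most $(1+2/\delta)^d$ unit vectors in $\mathbb R^d$ with pairwise distances at least $\delta$.

#### 5.1.1 Euclidean and spherical spaces

In $\mathbb E^d$, inequality (4) says that $uv$ is a longest side of the triangle $suv$. The angle at $s$ is therefore at least $\pi/3$.

In $\mathbb S^d$, lift $u$ and $v$ to tangent vectors at $s$ along shortest geodesics. The lift preserves distances from $s$. It does not decrease the distance between $u$ and $v$, because the exponential map of the sphere is $1$-Lipschitz. So the angle is again at least $\pi/3$.

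In both cases the unit directions of the edges at $s$ are at distance at least $1$ from each other. Hence $\deg(s)\le3^d$.

#### 5.1.2 Hyperbolic sets of bounded diameter

Let $a=\rho(s,u)\le b=\rho(s,v)$, and let $\theta$ be the angle at $s$. The law of cosines reads

$$
\cosh\rho(u,v)=\cosh(b-a)+(1-\cos\theta)\sinh a\sinh b.
$$

By (4),

$$
1-\cos\theta\ \ge\ \frac{\cosh b-\cosh(b-a)}{\sinh a\sinh b}
=\frac{\sinh(b-a/2)}{\cosh(a/2)\sinh b}
\ \ge\ \frac{\sinh(b/2)}{\cosh(b/2)\sinh b}
=\frac1{2\cosh^2(b/2)} .
$$

The two unit directions are thus at distance $\sqrt{2(1-\cos\theta)}\ge1/\cosh(\Delta/2)$. The volume bound gives (b).

#### 5.1.3 The hyperbolic plane

Each $t\in P$ is the unique minimizer of $B(\cdot,t)$ on $P$, so it is a vertex of the polytope $\operatorname{conv}P\subset\mathbb R^3$. A vertex of a polytope that does not minimize a linear functional has an adjacent vertex with a strictly smaller value. Hence the graph of the polytope, with each edge taken in both directions, is navigable. This graph is planar, so it has fewer than $6|P|$ directed edges. ∎

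### 5.2 Proof of Theorem 1

Let $\Lambda$ be as in the statement. Put $\varepsilon=c\Lambda^{-3}$, where $c>0$ is a small absolute constant, and put $R=\varepsilon^{-11}$. All implied constants in this proof are absolute.

**Separating the targets.** An interval of length $2\Lambda\varepsilon$ contains at least $\Lambda\ge|T|$ integer multiples of $\varepsilon$. We can therefore move the coordinate $y_1$ of each target by at most $\Lambda\varepsilon$, so that these coordinates become distinct multiples of $\varepsilon$. This changes each score by at most $\Lambda^2\varepsilon$. Below, $y$ denotes the modified parameter, which satisfies $\|y\|\le2\Lambda$, and $F$ denotes the original score.

**The placement.** For a source $s$ with parameters $(\alpha,x)$, define

$$
X=\big(\varepsilon x_1,\ \tfrac12\varepsilon^3x_2,\ \tfrac12\varepsilon^2x_3,\dots,\tfrac12\varepsilon^2x_{d-1}\big),\qquad A=\varepsilon^{-2}(1+\varepsilon^4\alpha)>0.
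$$

For a target $t$ with parameter $y$, define

$$
Y=\big(\tfrac12\varepsilon^3y_1,\ \varepsilon y_2,\ \varepsilon^2y_3,\dots,\varepsilon^2y_{d-1}\big).
$$

When $d=3$, only the first two coordinates are present. Place $s$ and $t$ at

$$
p_s=\big(A,\ A\|X\|^2+A^{-1},\ -AX\big),\qquad
q_t=\big(R\|Y\|^2+R^{-1},\ R,\ RY\big).
$$

Direct substitution gives $B(p_s,p_s)=B(q_t,q_t)=1$, so both points lie in $\mathbb H^d$.

**Distances from sources to targets.** Expanding the bilinear form gives

$$
2B(p_s,q_t)=AR\Big[1+2\langle X,Y\rangle+\big(\|X\|^2+A^{-2}\big)\big(\|Y\|^2+R^{-2}\big)\Big].
$$

The terms in the bracket satisfy

$$
\begin{aligned}
2\langle X,Y\rangle&=\varepsilon^4\langle x,y\rangle,\\
\|X\|^2+A^{-2}&=\varepsilon^2x_1^2+O(\Lambda^2\varepsilon^4),\\
\|Y\|^2+R^{-2}&=\varepsilon^2y_2^2+O(\Lambda^2\varepsilon^4).
\end{aligned}
$$

Therefore

$$
\frac{2\varepsilon^2}{R}B(p_s,q_t)
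=(1+\varepsilon^4\alpha)\Big[1+\varepsilon^4\big(\langle x,y\rangle+x_1^2y_2^2\big)+O(\Lambda^4\varepsilon^6)\Big].
$$

The cross term in this product is $O(\Lambda^5\varepsilon^8)=O(\Lambda^4\varepsilon^6)$. Accounting also for the modification of $y_1$, we obtain

$$
2B(p_s,q_t)=R\varepsilon^{-2}\Big[1+\varepsilon^4\big(F(s,t)+e_{s,t}\big)\Big],
\qquad |e_{s,t}|=O(\Lambda^2\varepsilon+\Lambda^4\varepsilon^2)=O(c/\Lambda). \tag{5}
$$

Choose $c$ so small that $|e_{s,t}|<1/(2\Lambda)\le\gamma/2$. Then, for all sources $s,u$ and every target $t$,

$$
F(u,t)\ge F(s,t)+\gamma\quad\Longrightarrow\quad\rho(p_u,q_t)>\rho(p_s,q_t). \tag{6}
$$

Since $|F|\le3\Lambda^4$, equation (5) also gives $2B(p_s,q_t)\le2R\varepsilon^{-2}$ when $c$ is small.

**Distances between targets.** Let $t\ne t'$ have vectors $Y$ and $Y'$. Their first coordinates differ by at least $\varepsilon^4/2$. For $\varepsilon<1/8$,

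$$
2B(q_{t'},q_t)=2+R^2\|Y-Y'\|^2>\tfrac14R^2\varepsilon^8=\tfrac14R\varepsilon^{-3}>2R\varepsilon^{-2}.
$$

Consequently,

$$
\rho(q_{t'},q_t)>\rho(p_s,q_t)\qquad\text{for every source } s \text{ and all targets } t'\neq t. \tag{7}
$$

**Conclusion.** By (6), an edge from $s$ to a source that is not a rival cannot serve $t$. By (7), neither can an edge to another target. This proves (3).

All the points have Euclidean norm $O(\varepsilon^{-11})$ in $\mathbb R^{d+1}$. Their hyperbolic diameter is therefore $O(\log(1/\varepsilon))=O(\log\Lambda)$.

Finally, (6) and (7) impose finitely many strict inequalities between distances, so they survive a small perturbation of the points. Generic configurations of distinct points are dense, because each coincidence of points or of distances defines a proper analytic subset of the configuration space. An arbitrarily small perturbation thus makes the set generic. ∎

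### 5.3 Proof of Theorem 2

In dimension three, a source has parameters $(\alpha,x_1,x_2)$, a target has parameters $(y_1,y_2)$, and

$$
F=\alpha+x_1y_1+x_2y_2+x_1^2y_2^2 .
$$

We say that a target $t$ *isolates* a set $L\subseteq U$ if $F(s,t)<F(u,t)$ for all $s\in L$ and $u\in U\setminus L$. A *line* of the grid $[k_1]\times\dots\times[k_r]$ is a set obtained by fixing all coordinates but one.

**Lemma 1.** *For all $r\ge0$ and $k_1,\dots,k_r\ge2$, there are source parameters indexed by $[k_1]\times\dots\times[k_r]$ such that every line of the grid is isolated by some target.*

*Proof.* For $r=0$ there is one source and there are no lines. Suppose the claim holds for a grid $U$, and fix one isolating target for each of its lines. We prove the claim for $U\times[k]$.

Isolation consists of finitely many strict inequalities. After a small perturbation, we may thus assume that the sources in $U$ have distinct coordinates $x_1$.

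Let $\eta>0$. For a source $s=(\alpha,x_1,x_2)$ and $j\in[k]$, define its $j$-th copy by

$$
s^j=\Big(\eta^2\alpha-\eta jx_2+j^2(1+x_1^2),\quad x_1,\quad \eta x_2-2j(1+x_1^2)\Big).
$$

For an arbitrary target $t'=(y_1',y_2')$, expanding the square verifies the identity

$$
F(s^j,t')+(y_2')^2=\eta^2\alpha+x_1y_1'+\eta x_2(y_2'-j)+(1+x_1^2)(y_2'-j)^2. \tag{8}
$$

The term $(y_2')^2$ is the same for all sources, so it does not affect their ranking. The grid $U\times[k]$ has two kinds of lines.

*Lines inside one copy.* Suppose that $t=(y_1,y_2)$ isolates the line $L\subseteq U$. For $i\in[k]$, put $t^i=(\eta^2y_1,\ i+\eta y_2)$, and take $t'=t^i$ in (8).

If $j=i$, the right side of (8) equals $\eta^2(F(s,t)+y_2^2)$. Thus $t^i$ ranks the $i$-th copy exactly as $t$ ranks $U$, and these values tend to $0$ as $\eta\to0$. If $j\ne i$, the right side tends to $(1+x_1^2)(i-j)^2\ge1$.

Hence $t^i$ isolates $L\times\{i\}$ for all sufficiently small $\eta$. Fix one $\eta$ that works for every $L$ and $i$.

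*Lines across the copies.* Fix $s\in U$, and let $\xi$ be its coordinate $x_1$. Consider the target $t_H=(-2\xi H^2,\ H)$. If $u\in U$ has coordinate $x_1=\xi'$, then for every $j$,

$$
\lim_{H\to\infty}H^{-2}F(u^j,t_H)=(\xi')^2-2\xi\xi'=(\xi'-\xi)^2-\xi^2 .
$$

This limit is smallest exactly when $u=s$. For large $H$, the target $t_H$ therefore isolates $\{s\}\times[k]$. ∎

We now prove the theorem. Since $n\ge8$, we have $r\ge2$. Take

$$
k_1=\dots=k_{r-1}=r,\qquad k_r=\Big\lfloor\frac{n}{2r^{r-1}}\Big\rfloor\ge r .
$$

The grid has $N$ points, where $n/4\le N\le n/2$. It has $\sum_iN/k_i\le N$ lines.

Apply Lemma 1, and choose an isolating target $t_L$ for each line $L$. Add arbitrary further targets until $|U|+|T|=n$. Let $\gamma>0$ be the minimum of $F(u,t_L)-F(s,t_L)$ over all lines $L$, all $s\in L$ and all $u\notin L$. For $s\in L$, every rival of $s$ for $t_L$ then lies in $L$.

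Realize this score system in $\mathbb H^3$ by Theorem 1, and take any navigable graph on it. By (3), for each line $L$ through a source $s$, there is an edge from $s$ into

$$
\{t_L\}\cup(L\setminus\{s\}).
$$

There are $r$ lines through $s$, and the corresponding sets are pairwise disjoint. Hence $\deg(s)\ge r$ for every source, and the graph has at least $rN\ge rn/4$ edges. The definition of $r$ gives $r=(1+o(1))\log n/\log\log n$. ∎

### 5.4 Proof of Theorem 3

By monotonicity, we may assume that $d=m(m+3)/2-1$. Constants in this proof depend only on $m$.

#### 5.4.1 The score system

Let $M=\lfloor(n/2)^{1/m}\rfloor$. The sources are the points of the grid

$$
U=\{1/M,2/M,\dots,1\}^m .
$$

For large $n$, their number $N=M^m$ satisfies $n/4\le N\le n/2$. The $n-N$ targets are independent random affine functions

$$
\ell_t(z)=z_m+\sum_{i<m}a_iz_i+b,
$$

where $a$ is uniform on $[-1,1]^{m-1}$ and $b$ is independent and uniform on $[-m-1,m+1]$.

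**Lemma 2.** *The function $F(z,t)=\ell_t(z)^2-b^2$ has the form (2) in dimension $d$, with all parameters bounded by a constant.*

*Proof.* As a polynomial in $z$, this function is a combination of the $m(m+3)/2$ monomials of degree one or two. Four of its terms are

$$
z_m^2+z_1\cdot(2a_1b)+(2z_1z_m)\cdot a_1+z_1^2a_1^2 .
$$

Set $\alpha=z_m^2$, $(x_1,y_1)=(z_1,2a_1b)$ and $(x_2,y_2)=(2z_1z_m,a_1)$. These four terms become $\alpha+x_1y_1+x_2y_2+x_1^2y_2^2$. Give each remaining monomial its own coordinate of $x$, and put its coefficient in the same coordinate of $y$. The total number of coordinates is $2+(m(m+3)/2-4)=d-1$. ∎

Let $w\in(0,1]$ be a width to be chosen below, and take the margin $\gamma=3w^2$. For sources $s\neq u$, define

$$
T_s=\{t:\ |\ell_t(s)|\le w\},\qquad
Z_{s,u}=\big|\{t\in T_s:\ u\text{ is a rival of }s\text{ for }t\}\big|,
$$

and put

$$
W_s=|T_s|-\sum_{u\ne s}Z_{s,u}\mathbf 1\{Z_{s,u}>m\}.
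$$

For any outcome of the targets, realize the score system by Theorem 1 and take any navigable graph on it. The edges out of $s$ must serve every target in $T_s$. By (3), an edge to a target serves at most one of them, and an edge to a source $u$ serves at most $Z_{s,u}$ of them. So at least $W_s$ of these targets must be served by edges that each serve at most $m$ of them. This gives

$$
\deg(s)\ge W_s/m. \tag{9}
$$

It remains to bound $\mathbb E W_s$ from below.

#### 5.4.2 Two sources share few slabs

**Lemma 3.** *For each target $t$ and all distinct sources $s,u$,*

$$
\mathbb P(t\in T_s)=\frac w{m+1},\qquad
\mathbb P\big(t\in T_s\text{ and }u\text{ is a rival of }s\text{ for }t\big)\le\frac{6w^2}{\|u-s\|_\infty}.
$$

*Proof.* For every $a$, we have $|s_m+\sum_{i<m}a_is_i|\le m$. The condition $t\in T_s$ therefore restricts $b$ to an interval of length $2w$ contained in $[-m-1,m+1]$. This proves the first claim. It also shows that $a$ remains uniform conditionally on $t\in T_s$.

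Let $e=u-s$ and $\delta=\|e\|_\infty$. If $t\in T_s$ and $u$ is a rival, then $\ell_t(u)^2<\ell_t(s)^2+3w^2\le4w^2$. Hence

$$
\Big|e_m+\sum_{i<m}a_ie_i\Big|=|\ell_t(u)-\ell_t(s)|\le3w. \tag{10}
$$

We claim that (10) has probability at most $6mw/\delta$ for uniform $a$.

Suppose first that $|e_i|\ge\delta/(2m)$ for some $i<m$. Given the other coordinates of $a$, inequality (10) restricts $a_i$ to an interval of length at most $12mw/\delta$. The density of $a_i$ is $1/2$, so the claim follows.

Otherwise $|e_m|=\delta$, and the left side of (10) is at least $\delta/2$. Then (10) is impossible unless $\delta\le6w$, in which case $6mw/\delta\ge1$ and the claim is trivial.

Multiplying by $w/(m+1)$ proves the lemma. ∎

#### 5.4.3 Counting the edges

Put $\lambda=6nw^2$. By Lemma 3, the variable $Z_{s,u}$ is binomial with mean at most $\lambda/\|u-s\|_\infty$.

For a binomial variable $Z$ with mean $\mu$, the quantity $Z\mathbf 1\{Z>m\}$ is bounded both by $Z$ and by $Z(Z-1)\cdots(Z-m)$. The expectation of this product is at most $\mu^{m+1}$. Hence

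$$
\mathbb E\big[Z\mathbf 1\{Z>m\}\big]\le\min\{\mu,\mu^{m+1}\}.
$$

For every $h>0$, at most $(3h)^mN$ sources $u\ne s$ satisfy $\|u-s\|_\infty\le h$. Indeed, there are none if $h<1/M$, and otherwise there are at most $(2hM+1)^m\le(3hM)^m$.

Group the sources into the shells $2^{i-1}\lambda<\|u-s\|_\infty\le2^i\lambda$, where $i\in\mathbb Z$. Then

$$
\sum_{u\ne s}\mathbb E\big[Z_{s,u}\mathbf 1\{Z_{s,u}>m\}\big]
\le N(3\lambda)^m\sum_{i\in\mathbb Z}2^{im}\min\big\{2^{1-i},\,2^{(1-i)(m+1)}\big\}
\le C\,n\,(nw^2)^m .
$$

The series converges because its terms are $2\cdot2^{i(m-1)}$ for $i\le0$ and $2^{m+1-i}$ for $i\ge1$, and $m\ge2$.

There are at least $n/2$ targets, so

$$
\mathbb E W_s\ \ge\ nw\Big(\frac1{2(m+1)}-C\,n^mw^{2m-1}\Big).
$$

Choose $w=c\,n^{-m/(2m-1)}$, where $c\in(0,1]$ satisfies $Cc^{2m-1}\le1/(4(m+1))$. Then

$$
\mathbb E W_s\ge\frac{nw}{4(m+1)}=\frac{c\,n^{\beta(m)}}{4(m+1)} .
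$$

Fix an outcome for which $\sum_sW_s$ is at least its expectation. By (9) and $N\ge n/4$, the corresponding set $P\subset\mathbb H^d$ satisfies

$$
\nu(P)\ge\frac{c}{16m(m+1)}\,n^{\beta(m)} .
$$

Finally, the parameters are bounded by Lemma 2, $|T|\le n$, and $1/\gamma=O(n^2)$. Theorem 1 therefore applies with $\Lambda=O(n^2)$, and $P$ has diameter $O(\log n)$. ∎

### 5.5 Proof of Theorem 4

We use Matoušek's partition theorem for shallow hyperplanes. A hyperplane *crosses* a simplex if it intersects the simplex without containing it.

**Fact 1** (Matoušek [18]). *Let $Q$ be a set of $N$ points in $\mathbb R^k$, where $k\ge4$, and let $2\le\sigma<N$ be an integer. Then $Q$ can be partitioned into classes of size between $\sigma$ and $2\sigma$, each enclosed in a simplex, with the following property. Every hyperplane that has at most $\sigma$ points of $Q$ in one of its open halfspaces crosses $O_k\big((N/\sigma)^{1-1/\lfloor k/2\rfloor}\big)$ of the simplices.*

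Let $P\subset\mathbb H^d\subset\mathbb R^{d+1}$ be a generic set of $n$ points, and put $D=\lceil d/2\rceil=\lfloor(d+1)/2\rfloor\ge2$. Constants below depend only on $d$, and we may assume that $n$ is large. For $Q\subseteq P$ and $t\in P$, let $\mathcal N_t(Q,\sigma)$ be the set of the $\sigma$ points of $Q$ closest to $t$. This set includes $t$ if $t\in Q$.

**Lemma 4.** *Let $Q\subseteq P$ have $N$ points, and let $2\le\sigma<N$. There are a partition of $Q$ into classes of size between $\sigma$ and $2\sigma$, and a set $R(Q)\subseteq Q$ of size at most $1+(N/\sigma)\ln n$, such that for every $t\in P$:*

*(i) $\mathcal N_t(Q,\sigma)$ meets $O\big((N/\sigma)^{1-1/D}\big)$ classes;*

*(ii) $\mathcal N_t(Q,\sigma)$ meets $R(Q)$.*

*Proof.* Apply Fact 1 with $k=d+1$. By genericity, a level set of $B(\cdot,t)$ strictly separates $\mathcal N_t(Q,\sigma)$ from the rest of $Q$. This hyperplane has exactly $\sigma$ points on one side. At most one class is contained in $\mathcal N_t(Q,\sigma)$. Every other class that meets this set has points on both sides of the hyperplane, so its simplex is crossed. This proves (i).

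For (ii), draw $1+\lfloor(N/\sigma)\ln n\rfloor$ independent uniform points of $Q$. They miss a fixed set of size $\sigma$ with probability less than $1/n$. By a union bound over $t$, some outcome meets all $n$ sets. ∎

**The tree.** Put

$$
g=n^{\beta(D)},\qquad K=(n/g)^{1/3},\qquad \sigma_i=\lceil n/K^i\rceil\quad(i=0,1,2,3).
$$

Build a tree of depth three with root $P$. The children of a node $Q$ at depth $i<3$ are the classes given by Lemma 4 with $\sigma=\sigma_{i+1}$. For this node, abbreviate $\mathcal N_t(Q)=\mathcal N_t(Q,\sigma_{i+1})$.

A node at depth $i$ has between $\sigma_i$ and $2\sigma_i$ points. For large $n$, the lemma therefore applies at every internal node, with $|Q|/\sigma_{i+1}\le4K$. Each leaf has $O(g)$ points.

**The graph.** We add edges in three steps, omitting loops.

1. For every internal node $Q$, add an edge from each point of $Q$ to each point of $R(Q)$.
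2. Within every leaf, add all edges in both directions.
3. For each pair of distinct points $s,t$ such that no edge out of $s$ from Steps 1 and 2 serves $t$, add the edge $(s,t)$.

Step 3 makes the graph navigable.

**The number of edges.** Each point belongs to three internal nodes, so Step 1 adds $O(nK\log n)$ edges. Since $\beta(D)\ge1/3$, we have $K\le n^{2/9}$ and $K\log n=O(g)$. Thus Step 1 adds $O(ng)$ edges, and so does Step 2.

For Step 3, fix $t$. Call the root *active*, and call a child of an active node $Q$ active if it meets $\mathcal N_t(Q)$. By Lemma 4(i), the number of active leaves is

$$
O\big(K^{3(1-1/D)}\big)=O\big((n/g)^{1-1/D}\big)=O(g),
$$

where the last equality uses $n/g=n^{D/(2D-1)}$.

Suppose that Step 3 adds $(s,t)$. Then $s\in\mathcal N_t(Q)$ for every internal node $Q$ containing $s$. Otherwise, Lemma 4(ii) would give a point of $R(Q)$ strictly closer to $t$ than $s$, and an edge from Step 1 would serve $t$. It follows that the leaf containing $s$ is active. By Step 2, $s$ must also be the point of that leaf closest to $t$.

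So Step 3 adds at most one edge into $t$ per active leaf, and hence $O(ng)$ edges in total. We conclude that $\nu(P)=O(g)=O\big(n^{\beta(\lceil d/2\rceil)}\big)$. ∎
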